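# MINIMAX REGRET OF RMSPROP AND ADAM FOR TRAINING DEEP INTERPOLATING NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the regret of RMSProp, AdamNC and Adam when they train a deep network with smooth activations on an adversarial, NTK-separable sequence. For the logistic loss and margin $\gamma$, a suitable constant learning rate gives regret $\mathcal O(\gamma^{-2}\log T)$ for all $\beta_1,\beta_2\in[0,1)$, at a width growing as $\log^2T$. We prove that no learner has smaller worst-case regret. The earlier guarantee for AdamNC was $\mathcal O(\log^3T)$ at width $\log^4T$, and we show that its hypotheses hold only if the untrained network already interpolates. Our upper bounds cover all learning rates, Lipschitz convex losses, projections and a general interpolation condition. For fixed hyperparameters the worst-case order is $\log^2T$. We also find a threshold at width $\Theta((\gamma\epsilon)^{-2})$, where $\epsilon$ is the stability constant. Below it, these methods can have regret $\Omega(T^2)$ on four separable points.

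## 1 INTRODUCTION

RMSProp (Tieleman & Hinton, 2012) and Adam (Kingma & Ba, 2015) rescale each coordinate of the update by a moving average of squared gradients. With constant decay rates they can have linear regret even on convex problems (Reddi et al., 2018). A guarantee for neural networks must therefore use the structure of the model and the data.

Anonymous (n.d.), cited below as [RA], studies online classification with a deep network that reaches average loss $\zeta$ within distance $g(\zeta)$ of its initialization. Its main theorem bounds the regret of AdamNC by $\mathcal O(g^3)$ at width of order $g^4$, where $g=g(\epsilon/T)$. It needs $\beta_1\le\beta_2$ and a learning rate $\mathcal O(1/g)$. Under separability by the neural tangent kernel (NTK), this becomes regret $\log^3T$ at width $\log^4T$. Variants in [RA] reach $\log^2T$.

These results have a restriction that is not visible in their statements. Their width conditions make the network almost constant on the ball where training takes place, so they apply only when the initial weights already fit the sequence (Proposition 1). We treat networks that have to learn, and we find the optimal rate.

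**Our contributions.** We use the standard NTK scaling.

- Under interpolation, the regret is $\mathcal O(1+g^2(c/T))$ for every fixed learning rate and all $\beta_1,\beta_2$, with or without bias correction and projection. Tuning gives $\mathcal O(1+g^2(T^{-2})/\log T)$ (Theorems 1 and 2).
- Under NTK-separability, the tuned methods attain the minimax regret for every Lipschitz self-bounded loss. For the logistic loss this is $\Theta(\gamma^{-2}\log T)$. For the exponential loss every learner has regret $\Omega(\sqrt T/\gamma)$, so the Lipschitz condition cannot simply be dropped (Theorems 3 and 4).
- The rate $\log^2T$ for fixed hyperparameters and the width term $(\gamma\epsilon)^{-2}$ are both sharp (Theorem 5).

The table compares orders for the logistic loss at fixed depth, input dimension and $\epsilon$, omitting factors $\log(1/\gamma)$. For full-batch gradient descent (GD), the loss is summed over iterations.

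| Work | Method and model | Cumulative loss | Width |
|---|---|---|---|
| [RA], Theorem 1 | AdamNC, deep (see Proposition 1) | $\log^3T$ | $\log^4T$ |
| Taheri & Thrampoulidis (2024) | GD, one smooth layer | $\gamma^{-2}\log^2T$ | $\gamma^{-4}\log^4T$ |
| Taheri et al. (2025) | GD, $L$ smooth layers | $\gamma^{-2}\log^2T$ | $(\gamma^{-1}\log T)^{6L+4}$ |
| Wu et al. (2024) | GD, one ReLU layer | $\gamma^{-2}\log T$ | $\gamma^{-8}\log^2T$ |
| Theorem 3 | Online Adam, $L$ smooth layers | $\gamma^{-2}\log T$ | $\gamma^{-4}\log^2T$ |

**Related works.** Section A discusses earlier work and identifies the ideas we borrow. The most important is the enlarged comparator of Wu et al. (2024).

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_p$ for $\ell_p$-norms. The product $\odot$ and scalar functions of vectors act entrywise. The letters $C,C_0,C_1,C_2,G$ denote constants between $1$ and $(C_\sigma L\max\{1,4l\}^L)^{c}$. Here $c$ is absolute, $C_\sigma$ depends only on the activation, and $l$ is its Lipschitz constant. The value of $C$ may change between lines. The constants $c',C'$ may depend on $\sigma$ and $L$ in any way.

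## 2 PRELIMINARY

In round $t$ the learner holds $w_t$, receives $(x_t,y_t)$, and pays $F_t(w_t)$, where
$$F_t(w)=f(q_t(w)),\qquad q_t(w)=y_t\Phi(w,x_t).$$
For a closed convex set $\mathcal X\subseteq\mathbb R^{d'}$ containing $w_1$, define
$$\mathcal L_T=\sum_{t=1}^TF_t(w_t),\qquad R(T)=\mathcal L_T-\inf_{w\in\mathcal X}\sum_{t=1}^TF_t(w)\le\mathcal L_T .$$
The loss $f:\mathbb R\to(0,\infty)$ is always convex and differentiable, with $f(+\infty)=0$. It is *self-bounded* if $|f'|\le\alpha f$ for some $\alpha>0$. The samples may depend on the initialization and on the iterates.

The network has $L$ hidden layers of width $m$:
$$\varphi^0=x\in\mathbb R^d,\qquad z^i=W^i\varphi^{i-1},\qquad \varphi^i=\frac{\sigma(z^i)}{\sqrt m},\qquad \Phi(w,x)=\langle a,\varphi^L\rangle. \tag{1}$$
The trainable vector $w\in\mathbb R^{d'}$ lists the entries of $W^1,\dots,W^L$. The entries of $w_1$ and of the frozen vector $a$ are independent $\mathcal N(0,1)$. In this scaling $\|\nabla_w\Phi\|$ does not vanish with the width, whereas it does in both models of [RA].

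**Assumption 1.** Every sample has $\|x_t\|\le1$ and $y_t\in\{\pm1\}$.

**Assumption 2.** The activation is twice differentiable, with $|\sigma'|\le l$ and $|\sigma''|\le\tilde l$.

**Assumption 3** (Lipschitz loss)**.** $|f'|\le1$.

Another Lipschitz constant $K$ is handled by replacing $(f,\epsilon)$ with $(f/K,\epsilon/K)$, which leaves the iterates unchanged. We use either of two realizability conditions.

**Assumption 4** (interpolation)**.** For the tolerance $\zeta$ in use, some $u\in\mathcal X$ satisfies $\frac1T\sum_{t\le T}F_t(u)\le\zeta$ and $\|u-w_1\|\le g(\zeta)$.

**Assumption 5** (NTK-separability)**.** For given $\gamma\in(0,1]$ and $B\ge0$, some unit vector $w^*$ satisfies $\langle\nabla q_t(w_1),w^*\rangle\ge\gamma$ for all $t\le T$. Moreover, $q_t(w_1)\ge-B$ for all $t\le T$.

For inputs fixed in advance, $B=C\sqrt{\log(2T/\delta)}$ is valid with probability $1-\delta$ at the widths we consider (Section B). Lemma 2 supplies sequences whose margin does not shrink with $m$.

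## 3 REGRET BOUNDS FOR RMSPROP, ADAMNC AND ADAM

---
**Algorithm 1** (Projected) Adam

**Input:** $w_1$; $\eta,\epsilon>0$; $\beta_1,\beta_2\in[0,1)$; $\mu_0=v_0=0$.

**for** $t=1,\dots,T$ **do**

- $g_t=\nabla F_t(w_t)$;
- $\mu_t=\beta_1\mu_{t-1}+(1-\beta_1)g_t$ and $\hat\mu_t=\mu_t/A_t$;
- $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t\odot g_t$ and $\hat v_t=v_t/A'_t$;
- $w_{t+1}=\arg\min_{w\in\mathcal X}\big\{\eta\langle\hat\mu_t,w\rangle+\frac12\sum_j(\epsilon+\sqrt{\hat v_{t,j}})(w_j-w_{t,j})^2\big\}$.

---

AdamNC has $A_t=A'_t=1$, and RMSProp is AdamNC with $\beta_1=0$. Adam has $A_t=1-\beta_1^t$ and $A'_t=1-\beta_2^t$. Put
$$h=\frac\eta\epsilon,\qquad \chi=\frac1{A_1},\qquad \bar h=\frac{\chi^2h}{1-\beta_1}.$$
Thus $\chi=1$ for RMSProp and AdamNC.

Fix $\delta\in(0,1)$. For $r\ge1$ and $\gamma\in(0,1]$, let
$$M(r,\gamma)=\frac{\log(2/\gamma)}{\gamma^2}\Big(r^2+d+\log\frac1\delta\Big).$$
The width condition $\mathrm W(r,\gamma)$ is the following, with $C$ sufficiently large:
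$$m\ge\begin{cases}C\,[M(r,\gamma)+(\gamma\epsilon)^{-2}]&\text{if }\mathcal X=\mathbb R^{d'},\\ C\,M(r,\gamma\min\{1,\epsilon\})&\text{for general }\mathcal X.\end{cases}\tag{2}$$

### 3.1 UPPER BOUNDS UNDER INTERPOLATION AND NTK-SEPARABILITY

In this subsection Assumptions 1–3 hold and $\eta,\epsilon,\beta_1,\beta_2$ are arbitrary. We compare the learner with a network whose margins have been lowered by $\Delta$:
$$L_\Delta(u)=\sum_{t=1}^Tf(q_t(u)-\Delta).$$

**Theorem 1.** *There is a constant $C_0\ge4$ with the following property. Let $r\ge\Delta\ge\max\{1,C_0\bar h\}$, and assume $\mathrm W(r,\Delta/r)$. With probability at least $1-\delta$ over the initialization,*
$$R(T)\le\mathcal L_T\le\chi L_\Delta(u)+\frac{\|u-w_1\|^2}{2h}\tag{3}$$
*holds simultaneously for all $T$, all sequences, and all $u\in\mathcal X$ such that $\|u-w_1\|^2+2\chi hL_\Delta(u)\le r^2$.*

**Theorem 2** (Under interpolation)**.** *Let $f$ be self-bounded, let $\Delta\ge\max\{1,C_0\bar h\}$, and put $g=g(e^{-\alpha\Delta}/T)$. Assume $\mathrm W(g+\Delta,\Delta/(g+\Delta))$. With probability at least $1-\delta$, every sequence satisfying Assumption 4 has*
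$$R(T)\le\mathcal L_T\le\chi+\frac{g^2}{2h}.$$

For fixed hyperparameters, $\Delta$ is a constant. The regret is then $\mathcal O(1+g^2)$ at width $\tilde{\mathcal O}(1+g^4)$. Choosing $\Delta=C_0\bar h=\alpha^{-1}\log T$ gives regret $\mathcal O(1+g^2(T^{-2})/\log T)$.

Next define
$$\lambda_T=\min\{\lambda\ge1:\ \gamma^2Tf(\lambda)\le\lambda\}.$$
The logistic loss has $\lambda_T\le\max\{1,\log(\gamma^2T)\}$. A tail $f(\lambda)\asymp\lambda^{-p}$ gives $\lambda_T\asymp(\gamma^2T)^{1/(1+p)}$ when $\gamma^2T\ge1$.

**Theorem 3** (Under NTK-separability)**.** *Let $\Lambda=\lambda_T+B+C_0\bar h$, and assume $\mathrm W(\Lambda/\gamma,\gamma)$. With probability at least $1-\delta$, every sequence satisfying Assumption 5 with $w_1+4\Lambda w^*/\gamma\in\mathcal X$ has*
$$R(T)\le\mathcal L_T\le\frac{9\Lambda^2}{h\gamma^2}.\tag{4}$$
*In particular, if $\eta$ is chosen so that $C_0\bar h=\lambda_T+B$, then*
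$$R(T)\le\mathcal L_T\le\frac{36\,C_0\chi^2}{1-\beta_1}\cdot\frac{\lambda_T+B}{\gamma^2}.\tag{5}$$

**Remark 1.** Take the logistic loss, $B=\mathcal O(\log T)$ and no projection. Then (5) is $\mathcal O(\gamma^{-2}\log T)$, and it suffices that
$$m\gtrsim\frac{\log(2/\gamma)}{\gamma^2}\Big(\frac{\log^2T}{\gamma^2}+d+\log\frac1\delta\Big)+\frac1{\gamma^2\epsilon^2}.$$
The power of $\log T$ here is optimal for a bound on $\mathcal L_T$. Indeed, if $|\sigma|\le1$ and $\|a\|\le2\sqrt m$, then $|\Phi|\le2\sqrt m$ for all weights, so $\mathcal L_T\ge Tf(2\sqrt m)$. Even $\mathcal L_T\le\sqrt T$ then requires $m=\Omega(\log^2T)$.

### 3.2 LOWER BOUNDS

A *learner* is any randomized rule that outputs $\hat y_t\in\mathbb R$ from the initialization, the past samples and $x_t$. It pays $f(y_t\hat y_t)$ and need not predict with a network. The next theorem holds at every depth and does not use Assumption 3.

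**Theorem 4** (Every learner)**.** *Let Assumption 2 hold with $\sigma'(0)\ne0$, and let $\mathcal X=\mathbb R^{d'}$. Suppose that*
$$\gamma\le c',\qquad T\ge\gamma^{-2},\qquad d\ge C'\gamma^{-2}\log T,\qquad B=C'\sqrt{\log(2T/\delta)}.$$
*Choose $\lambda^\circ\ge1$ with $Tf(\lambda^\circ)\le1$, and let $m\ge C'M((\lambda^\circ+B)/\gamma,\gamma)$. There is an initialization event $E$ of probability at least $1-\delta$ with the following property. For every learner and every $\lambda\ge0$, some fixed sequence satisfies Assumptions 1 and 5 on $E$, and*
$$\mathbb E[R(T)\mid E]\ge\min\Big\{\frac{c'f(-\lambda)}{\gamma^2},\ \frac{Tf(\lambda)}4\Big\}-1 .$$

**Remark 2.** If $\gamma^2Tf(1)\ge1$, then $Tf(\lambda_T)=\lambda_T/\gamma^2$. Convexity gives $f(-\lambda)\ge|f'(0)|\lambda$, so the choice $\lambda=\lambda_T$ yields $\Omega(\lambda_T/\gamma^2)-1$.

A self-bounded loss has $f(\lambda)\ge f(0)e^{-\alpha\lambda}$, and hence $\lambda_T\gtrsim\log(\gamma^2T)$. For fixed $\delta$ and $T\ge\gamma^{-3}$, this gives $B=\mathcal O(\lambda_T)$. In the setting of Theorem 4, the bound (5) is therefore minimax optimal in both $T$ and $\gamma$ for every Lipschitz self-bounded loss.

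For the exponential loss, take $\lambda=\frac12\log(\gamma^2T)$ and $\lambda^\circ=\log T$. Every learner then has regret $\Omega(\sqrt T/\gamma)$, at all widths above a polylogarithmic one.

The next result concerns Algorithm 1 itself.

**Theorem 5** (Fixed hyperparameters)**.** *Let $L=1$, $\sigma(z)=z$, $d=4$ and $\mathcal X=\mathbb R^{d'}$, with the logistic loss. Let $\gamma\le1/384$ and $m\ge6\log(4/\delta)$. Put $B=4+2\sqrt{2\log(2/\delta)}$ and $\omega=1/(\epsilon\sqrt m)$. There are $T_0,c_1>0$, depending only on $(\gamma,h,\beta_1,\beta_2,\delta,\omega)$, such that the following hold for all $T\ge T_0$ with probability at least $1-\delta$.*

*(a) A fixed sequence on two points satisfies Assumptions 1 and 5 and has*
$$R(T)\ge\frac{\log^2T}{6400\,h\gamma^2}.$$

*(b) If $m\le(6144\,\gamma\epsilon)^{-2}$, a fixed sequence on four points satisfies Assumptions 1 and 5 and has $R(T)\ge c_1T^2$.*

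Part (a) matches (4) up to an absolute constant as $T\to\infty$.

Part (b) shows that the term $(\gamma\epsilon)^{-2}$ in (2) is necessary up to a constant. To see this, fix $\gamma,h,\beta_1,\beta_2,\delta$ and $\omega=6144\gamma$, and take $T\ge T_0$ so large that $c_1T^2$ exceeds the bound (4). Let $m\to\infty$ with $\epsilon=1/(\omega\sqrt m)$. The requirement $m\ge CM(\Lambda/\gamma,\gamma)$ is eventually met, but (4) fails.

### 3.3 THE REGIME OF THE EARLIER BOUND

**Proposition 1.** *Let $\Phi$ be any differentiable model and let $f$ be self-bounded, not necessarily Lipschitz. Let Assumption 4 hold with $\zeta=\epsilon/T$, and put $D=g(\epsilon/T)+3/2$. Suppose that*
$$\|\nabla\Phi(w,x_t)\|\le\frac1{8\alpha D}\quad\text{whenever }\|w-w_1\|\le D\text{ and }t\le T.\tag{6}$$
*Then $\sum_{t\le T}F_t(w_1)\le1.3\,\epsilon$. Moreover, AdamNC with any $\beta_1,\beta_2\in[0,1)$ and any $\eta\le6D^2$ has $\mathcal L_T\le1.3\,\epsilon$.*

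On the initialization event used in [RA], Lemma 1 of that paper bounds the gradient on this ball by $R_2/m$, where $R_2=\mathcal O(\sqrt LD)$. The detailed form of its main theorem (its Theorem 5) requires
$$\eta\le1,\qquad m\ge\frac{16\alpha D^2R_2\sqrt{1-\beta_2}}{\eta(1-\sqrt{\beta_2})}\ge16\alpha D^2R_2 .$$
Hence (6) holds. For its second architecture, (6) follows in the same way from its Theorem 7 and Lemma 14.

Under the hypotheses of [RA], the bound $\mathcal O(L^2g^3+1)$ therefore improves to $1.3\epsilon$. However, the same bound holds without any training. If $|\Phi(w_1,x_t)|\le B$, those hypotheses force $T\le1.3\epsilon/f(B)$. This is why we work with (1).

## 4 TECHNICAL LEMMAS

**Properties of models.** Near the initialization, the gradient is close to a vector that does not depend on $w$ and is spread over many coordinates. Both lemmas use Assumption 2 and are proved in Section B.

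**Lemma 1.** *There are constants $G,C$ such that the following holds. Let $r\ge1$, $\theta\in(0,1]$ and $m\ge CM(r,\theta)$. With probability at least $1-\delta$, each $\|x\|\le1$ has a vector $p(x)$ such that, for all $\|w-w_1\|\le2r$,*
$$\|\nabla\Phi(w,x)\|\le G,\qquad\|\nabla\Phi(w,x)-p(x)\|\le\theta,\qquad\|p(x)\|_\infty\le\theta,\qquad\|p(x)\|_4^2\le\frac G{\sqrt m}.$$

Integrating along a segment gives, for $u,w$ in this ball,
$$|q_t(u)-q_t(w)-\langle\nabla q_t(w),u-w\rangle|\le2\theta\|u-w\|.\tag{7}$$

**Lemma 2.** *Let $\sigma'(0)\ne0$. There are $c_0,r_0\in(0,1]$, depending only on $\sigma$ and $L$, such that the following holds with probability at least $1-\delta$ when $m\ge C'(d+\log(1/\delta))$. Every sequence with $\|x_t\|\le r_0$ and $y_t\langle v,x_t\rangle\ge\gamma_0>0$ for a unit vector $v$ has NTK margin at least $c_0\gamma_0$.*

## 5 PROOF OF THEOREM 1

Put $\gamma=\Delta/r$ and $C_0=4G^2$. Set $\theta=\gamma/16$ if $\mathcal X=\mathbb R^{d'}$, and $\theta=\gamma\min\{1,\epsilon\}/(16G)$ otherwise. Lemma 1 applies by (2), and we work on its event. The lemmas below are proved in Section C.

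**A perturbed Euclidean update.** Let $s_t=-f'(q_t(w_t))\in[0,1]$, so that $g_t=-s_t\nabla q_t(w_t)$. For the analysis, continue the algorithm after round $T$ with $s_t=0$ and $g_t=0$. Define
$$c_{t,k}=(1-\beta_1)\beta_1^{t-k},\qquad\bar s_t=\sum_{k\le t}c_{t,k}s_k\le1,\qquad h_t=\frac h{A_t}\in[h,\chi h],$$
$$V_t=\frac{\mathrm{Diag}(\sqrt{\hat v_t})}{\epsilon},\qquad e_t=\frac{V_t(w_{t+1}-w_t)}{h_t}.$$

**Lemma 3.** *We have $\|w_{t+1}-w_t\|\le h_t\|\mu_t\|$. For every $u\in\mathcal X$,*
$$\|w_{t+1}-u\|^2\le\|w_t-u\|^2-2h_t\langle\mu_t+e_t,w_{t+1}-u\rangle.\tag{8}$$

**Lemmas to estimate the right side of (8).**

**Lemma 4.** *If $w_1,\dots,w_t$ lie within distance $2r$ of $w_1$, then $\|e_t\|\le\gamma\bar s_t/4$.*

**Lemma 5.** *Let $u\in\mathcal X$ satisfy $\|w_t-u\|\le r$ for all $t\le n$. With $H_{k,n}=\sum_{t=k}^nh_tc_{t,k}$,*
$$\|w_{n+1}-u\|^2+2\sum_{k\le\min\{n,T\}}H_{k,n}F_k(w_k)\le\|w_1-u\|^2+2\chi hL_\Delta(u).\tag{9}$$

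**Proof of Theorem 1.** We show by induction that $\|w_t-u\|\le r$ for all $t$.

**Case $t=1$.** This follows from the hypothesis on $u$.

**Case $t=n+1$.** The induction hypothesis allows us to apply Lemma 5. The right side of (9) is at most $r^2$ and the losses are positive, so $\|w_{n+1}-u\|\le r$.

Thus (9) holds for every $n$. Since $\lim_{n\to\infty}H_{k,n}\ge h$ for each $k$, letting $n\to\infty$ proves (3). $\square$

**Proof challenges.** The analysis in [RA] telescopes in the changing Adam metric and absorbs the errors into the learner's loss. That step requires the model gradient to be very small. We telescope in the Euclidean metric instead. The errors from curvature, momentum, step length and preconditioning are all proportional to the slopes $s_k$, so the extra margin $\Delta$ of the comparator pays for them. The $\ell_4$ estimate makes the preconditioning error small although the gradient has norm of order one.

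## 6 REGRET BOUNDS FOR THE SCALAR VERSIONS

The scalar versions replace $g_t\odot g_t$ in Algorithm 1 by $\|g_t\|^2$ in every coordinate. They do not need the width term that Theorem 5(b) makes necessary for the coordinatewise methods.

**Theorem 6.** *For the scalar versions, set $h=\eta/(\epsilon+G)$ and $\chi=(1+G/\epsilon)/A_1$. Then Theorems 1–3 hold for every $\mathcal X$, with (2) replaced by $m\ge CM(r,\gamma)$.*

*Proof.* Take $\theta=\gamma/16$ in Section 5. The update is the Euclidean projection of $w_t-h_t\mu_t$, where now $h_t=\eta/(A_t(\epsilon+\sqrt{\hat v_t}))$. Hence Lemma 3 holds with $V_t=0$ and $e_t=0$. Under the hypothesis of Lemma 5 we have $\hat v_t\le G^2$, so $h_t\in[h,\chi h]$ for $t\le n$. The remaining proofs use no other property of $h_t$. $\square$

With the tuning in (5), the width required by Theorem 6 is independent of $\epsilon$. The regret constant still depends on $\epsilon$ through $\chi$.

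## 7 CONCLUSION

On wide NTK-separable networks, tuned RMSProp and Adam attain the minimax regret for all decay rates. For the logistic loss, tuning reduces the worst-case order from $\log^2T$ to $\log T$. The coordinatewise methods need width of order $(\gamma\epsilon)^{-2}$ for a guarantee that covers all hyperparameters.

**Limitations.** The upper bounds concern the NTK regime, at widths where the preconditioner acts as a small perturbation. Their constants are polynomial in $L$ when $l\le1/4$ and may be exponential otherwise. Theorem 5 is proved for one admissible architecture and for large $T$ with hyperparameters fixed. We do not claim that the width factor $\gamma^{-4}$, or the width for projected updates, is optimal.

## A RELATED WORKS

### A.1 ADAPTIVE METHODS

The problem and the realizability assumptions follow [RA]. Reddi et al. (2018) and Heilman & Mohanty (2026) give online convex problems on which Adam has linear regret. Theorem 5(b) uses the mechanism of Reddi et al., in which large gradients are damped more than small ones. We realize it on separable logistic data and locate its threshold.

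Treating the denominator as a perturbation of $\epsilon$ appears in Zaheer et al. (2018). Fan & Szepesvári (2026) quantify when full-batch Adam becomes gradient-like on linearly separable data. Vaswani et al. (2026) prove linear convergence of deterministic RMSProp and Adam for a class of two-layer networks. These three works do not treat adversarial sequences.

### A.2 GRADIENT METHODS FOR NEURAL NETWORKS

Polylogarithmic width for ReLU networks was obtained by Ji & Telgarsky (2020), Chen et al. (2021) and Li et al. (2025). The latter two have polynomial dependence on depth. Taheri & Thrampoulidis (2024) and Taheri et al. (2025) treat smooth activations. Our induction on the distance to a comparator comes from this line of work, as does that of [RA]. Controlling gradient drift through the entries of the backward vectors follows Liu et al. (2020).

Wu et al. (2024) enlarge the comparator along the separating direction to absorb large steps. Their proof already gives cumulative loss $\mathcal O(\gamma^{-2}\log T)$ for online gradient descent on linear models with step size of order $\log T$. We extend this device to absorb preconditioning, momentum and the curvature of a deep network.

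The adversary in Theorem 4 is a loss-sensitive version of the classical mistake-bound adversary (Littlestone, 1988).

## B PROPERTIES OF DEEP NEURAL NETWORKS

We use two standard Gaussian facts. An $m\times n$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt n+t$, except with probability $e^{-t^2/2}$. A $K$-Lipschitz function of a standard Gaussian vector exceeds its median, or its mean, by more than $t$ with probability at most $e^{-t^2/(2K^2)}$.

Backpropagation for (1) reads
$$b^L=a,\qquad\psi^i=\frac{\sigma'(z^i)\odot b^i}{\sqrt m},\qquad b^{i-1}=(W^i)^\top\psi^i,\qquad\nabla_{W^i}\Phi=\psi^i(\varphi^{i-1})^\top .$$

*Proof of Lemma 1.* **Step 1: norms.** We have $m\ge\max\{d,4r^2\}$. Except with probability $(L+1)e^{-m/2}\le\delta/2$, all initial matrices have norm at most $3\sqrt m$, and $\|a\|\le2\sqrt m$. Throughout the ball, $\|W^i\|\le4\sqrt m$, so
$$\|\varphi^i\|\le|\sigma(0)|+4l\|\varphi^{i-1}\|,\qquad\|\psi^L\|\le2l,\qquad\|\psi^{i-1}\|\le4l\|\psi^i\|.$$
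Thus $\|\varphi^i\|$, $\|\psi^i\|$ and $\|\nabla\Phi\|$ are at most $C$.

Given $w_1$, the output at a fixed input has law $\mathcal N(0,\|\varphi^L\|^2)$. A union bound gives the value of $B$ stated in Section 2.

**Step 2: backward vectors on a net.** Let $\tau\in(0,1]$. Condition on initial matrices satisfying the bounds of Step 1, and fix $x$ and $i$. At initialization $b^i=Ja$, where $J$ does not depend on $a$ and $\|J\|\le C_1:=\max\{1,3l\}^L$. Put
$$\kappa^2=2C_1^2\log\frac{64C_1^2}{\tau^2},\qquad\mathcal K=\{b:\ \|b\|_\infty\le\kappa,\ \|b\|_4^4\le12C_1^4m\}.$$
Each $b^i_j$ is a centered Gaussian with variance at most $C_1^2$. Hence $\mathbb E(b_j^i)^4\le3C_1^4$, and
$$\mathbb E(|b_j^i|-\kappa)_+^2\le\int_0^\infty4t\,e^{-(\kappa^2+t^2)/(2C_1^2)}\,dt=\frac{\tau^2}{16}.$$
Apply Markov's inequality twice. With probability at least $1/2$, clipping $b^i$ at level $\kappa$ produces a point of $\mathcal K$ within distance $\tau\sqrt m/2$. The map $a\mapsto\mathrm{dist}(Ja,\mathcal K)$ is $C_1$-Lipschitz, so
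$$\Pr\{\mathrm{dist}(b^i,\mathcal K)>\tau\sqrt m\}\le e^{-\tau^2m/(8C_1^2)}.$$

Take a $(\tau/\kappa)$-net of the unit ball that contains $0$ and has at most $(3\kappa/\tau)^d$ points. Suppose that
$$m\ge8C_1^2\tau^{-2}\big(d\log(3\kappa/\tau)+\log(2L/\delta)\big).\tag{10}$$
Then, except with probability $\delta/2$, every layer and net point has some $\tilde b^i\in\mathcal K$ with $\|b^i-\tilde b^i\|\le\tau\sqrt m$.

**Step 3: perturbation.** Let bars denote values at $(w_1,\bar x)$ for a net point $\bar x$. For $\|x\|\le1$ and $w$ in the ball, put $\iota=\|x-\bar x\|+\|w-w_1\|/\sqrt m$. The forward pass satisfies
$$\frac{\|z^i-\bar z^i\|}{\sqrt m}\le4\|\varphi^{i-1}-\bar\varphi^{i-1}\|+C\iota,\qquad\|\varphi^i-\bar\varphi^i\|\le\frac{l\|z^i-\bar z^i\|}{\sqrt m}.$$
By induction, both left sides are at most $C\iota$.

For the backward pass, split $\bar b^i=\tilde b^i+(\bar b^i-\tilde b^i)$. Use $|\sigma''|\le\tilde l$ on the first part and $|\sigma'|\le l$ on the second:
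$$\|(\sigma'(z^i)-\sigma'(\bar z^i))\odot\bar b^i\|\le(C\kappa\iota+2l\tau)\sqrt m .$$
Consequently,
$$\|\psi^i-\bar\psi^i\|\le\frac{l\|b^i-\bar b^i\|}{\sqrt m}+C\kappa\iota+2l\tau,\qquad\frac{\|b^{i-1}-\bar b^{i-1}\|}{\sqrt m}\le4\|\psi^i-\bar\psi^i\|+C\iota .$$
Since $b^L=\bar b^L$ and $\kappa\ge1$, backward induction gives
$$\|\psi^i-\bar\psi^i\|\le C(\kappa\iota+\tau).\tag{11}$$
None of the constants depends on $\tau$.

**Step 4: the vector $p(x)$.** Let $\bar x$ be a nearest net point to $x$. Define $p(x)$ to have blocks
$$m^{-1/2}\big(\sigma'(\bar z^i)\odot\tilde b^i\big)(\bar\varphi^{i-1})^\top .$$
Entrywise norms of a rank-one matrix factor, and $\|\bar\varphi\|_\infty\le\|\bar\varphi\|_4\le\|\bar\varphi\|\le C$. Thus $\|p(x)\|_4^2\le C/\sqrt m$ and $\|p(x)\|_\infty\le C\kappa/\sqrt m$.

If $2r\kappa/\sqrt m\le\tau$, then $\kappa\iota\le2\tau$. In that case both $\|\nabla\Phi(w,x)-p(x)\|$ and $\|p(x)\|_\infty$ are at most $C_2\tau$. Choose $\tau=\theta/C_2$. Then $\kappa^2\le C\log(2/\theta)$, so $m\ge CM(r,\theta)$ implies both (10) and $2r\kappa/\sqrt m\le\tau$. $\square$

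*Proof of Lemma 2.* We first bound $\|\psi^1\|$ from below at $(w_1,0)$. Let
$$S_i=\{j:\ |\sigma'(z^i_j)|\ge|\sigma'(0)|/2\}.$$
Given the earlier layers, the entries of $z^i$ are independent $\mathcal N(0,\|\varphi^{i-1}\|^2)$. When $\|\varphi^{i-1}\|\le C$, each index belongs to $S_i$ with probability bounded below. By Hoeffding's inequality and Step 1, $|S_i|\ge c'm$ for all $i$, except with probability exponentially small in $m$.

Let $P_i$ be the orthogonal projection onto the vectors supported in $S_i$ and orthogonal to $\varphi^i$. Its rank is at least $|S_i|-1$, and
$$\|\psi^i\|\ge\frac{|\sigma'(0)|}{2\sqrt m}\|P_ib^i\|.$$
For $i<L$, condition on the first $i$ layers. The matrix $W^{i+1}P_i$ is independent of $W^{i+1}\varphi^i$, the later layers and $a$, taken jointly. It is therefore independent of $\psi^{i+1}$. Given also $\psi^{i+1}$, the variable $\|P_ib^i\|^2$ is $\|\psi^{i+1}\|^2$ times a chi-square variable with $\operatorname{rank}P_i$ degrees of freedom. Likewise, $\|P_Lb^L\|^2$ is chi-square with $\operatorname{rank}P_L$ degrees of freedom.

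A chi-square variable with $n$ degrees of freedom is at least $n/2$, except with probability $e^{-n/16}$. Multiplying over the layers gives $\|\psi^1(0)\|\ge2c_0$ for a constant $c_0\in(0,1]$.

Apply (11) with $w=w_1$, $\bar x=0$, and $\delta/2$ in place of $\delta$. Choose the constant $\tau$, and then $r_0$, so that $\|\psi^1(x)-\psi^1(0)\|\le c_0$ for $\|x\|\le r_0$. The unit vector $e=\psi^1(0)/\|\psi^1(0)\|$ then satisfies $\langle\psi^1(x),e\rangle\ge c_0$.

Let $w^*$ have first block $ev^\top$ and all other blocks zero. Then
$$\langle\nabla q_t(w_1),w^*\rangle=\langle\psi^1(x_t),e\rangle\,y_t\langle v,x_t\rangle\ge c_0\gamma_0.\qquad\square$$

## C DETAILED PROOF OF RESULTS IN SECTION 5

*Proof of Lemma 3.* Write $d_t=w_{t+1}-w_t$. The optimality condition of the update is
$$\langle h_t\mu_t+(I+V_t)d_t,\ u-w_{t+1}\rangle\ge0\quad\text{for all }u\in\mathcal X .$$
Taking $u=w_t$ and using $V_t\succeq0$ gives $\|d_t\|^2\le-h_t\langle\mu_t,d_t\rangle$, which proves the first claim. For general $u$, the condition reads
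$$\langle d_t,w_{t+1}-u\rangle\le-h_t\langle\mu_t+e_t,w_{t+1}-u\rangle.$$
Combine this with $\|w_{t+1}-u\|^2-\|w_t-u\|^2\le2\langle d_t,w_{t+1}-u\rangle$. $\square$

*Proof of Lemma 4.* The vector $\hat v_t$ is a combination of the vectors $g_k\odot g_k$, with nonnegative weights of sum at most one. This is the only fact about $\beta_2$ that we use.

For general $\mathcal X$, Lemma 1 gives $\|g_k\|_\infty\le2\theta$ and $\|\mu_t\|\le G\bar s_t$. By Lemma 3,
$$\|e_t\|\le\|V_t\|\,\|\mu_t\|\le\frac{2\theta G\bar s_t}{\epsilon}\le\frac{\gamma\bar s_t}8 .$$

Now let $\mathcal X=\mathbb R^{d'}$. Then $e_t=-V_t(I+V_t)^{-1}\mu_t$. Split $g_k=g'_k+g''_k$ with $g'_k=-s_ky_kp(x_k)$. Let $\mu',v'$ and $\mu'',v''$ be the analogues of $\mu_t,\hat v_t$ for the two sequences. With $\varrho=G/\sqrt m$, Lemma 1 and the triangle inequality give
$$\|\mu'\|_4^2\le\bar s_t^2\varrho,\qquad\|\mu''\|\le\bar s_t\theta,\qquad\|\sqrt{v'}\|_4^2=\|v'\|\le\varrho,\qquad\|\sqrt{v''}\|\le\theta .$$
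Minkowski's inequality gives $\sqrt{\hat v_t}\le\sqrt{v'}+\sqrt{v''}$. Also $\min\{1,x+y\}\le x+\sqrt y$ for $x,y\ge0$. Therefore, entrywise,
$$|e_t|\le|\mu''|+|\mu'|\odot\frac{\sqrt{v'}}\epsilon+|\mu'|\odot\Big(\frac{\sqrt{v''}}\epsilon\Big)^{1/2}.$$
Using $\|x\odot y\|\le\|x\|_4\|y\|_4$, we obtain
$$\|e_t\|\le\bar s_t\Big(\theta+\frac\varrho\epsilon+\sqrt{\frac{\theta\varrho}\epsilon}\Big)\le\frac32\,\bar s_t\Big(\theta+\frac\varrho\epsilon\Big).$$
Here $\theta=\gamma/16$, and (2) ensures $\varrho/\epsilon\le\gamma/16$. $\square$

*Proof of Lemma 5.* The points $u,w_1,\dots,w_n$ lie in the ball of Lemma 1. By Lemma 3, each of the first $n$ steps has length at most $\chi hG$. For $k\le t\le n$ and $k\le T$, inequality (7) gives
$$\begin{aligned}\langle g_k,w_{t+1}-u\rangle&=s_k\langle\nabla q_k(w_k),u-w_k\rangle+\langle g_k,w_{t+1}-w_k\rangle\\&\ge s_k\big[q_k(u)-q_k(w_k)-2\theta r-\chi hG^2(t+1-k)\big].\end{aligned}$$
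By Lemma 4,
$$\langle e_t,w_{t+1}-u\rangle\ge-\frac\gamma4(r+\chi hG)\sum_{k\le t}c_{t,k}s_k .$$
For the momentum delay, note that
$$\sum_{i=0}^N(i+1)\beta_1^i=\sum_{j=0}^N\sum_{i=j}^N\beta_1^i\le\frac1{1-\beta_1}\sum_{j=0}^N\beta_1^j .$$
Since $h_t\in[h,\chi h]$, this implies
$$\sum_{t=k}^nh_tc_{t,k}(t+1-k)\le\frac{\chi H_{k,n}}{1-\beta_1}.$$

Sum (8) over $t\le n$, substitute $\mu_t=\sum_kc_{t,k}g_k$, and exchange the sums. The total error multiplying $2H_{k,n}s_k$ is at most
$$2\theta r+\frac\gamma4(r+\chi hG)+G^2\bar h\le\frac\Delta2+2G^2\bar h\le\Delta .$$
Hence
$$\|w_{n+1}-u\|^2+2\sum_{k\le\min\{n,T\}}H_{k,n}s_k\big[q_k(u)-\Delta-q_k(w_k)\big]\le\|w_1-u\|^2 .$$
Convexity of $f$ gives
$$s_k[q_k(u)-\Delta-q_k(w_k)]\ge F_k(w_k)-f(q_k(u)-\Delta).$$
Since $H_{k,n}\le\chi h$, (9) follows. $\square$

## D PROOF OF RESULTS IN SECTION 3

### D.1 UPPER BOUNDS

*Proof of Theorem 2.* Take $u$ from Assumption 4 with $\zeta=e^{-\alpha\Delta}/T$. Self-boundedness gives $f(q-\Delta)\le e^{\alpha\Delta}f(q)$, so $L_\Delta(u)\le1$. Since $2\chi h\le\Delta$ and $\Delta\ge1$,
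$$\|u-w_1\|^2+2\chi hL_\Delta(u)\le(g+\Delta)^2.$$
Apply Theorem 1 with $r=g+\Delta$. $\square$

*Proof of Theorem 3.* Apply Theorem 1 with $\Delta=\Lambda$ and $r=8\Lambda/\gamma$. Its width condition follows after enlarging $C$, and on its event (7) holds with $\theta\le\gamma/128$. For $u=w_1+4\Lambda w^*/\gamma$,
$$q_t(u)\ge-B+\frac{4\Lambda}\gamma(\gamma-2\theta)\ge2\Lambda .$$
Thus $L_\Delta(u)\le Tf(\Lambda)\le Tf(\lambda_T)\le\Lambda/\gamma^2$. Since $2\chi h\le\Lambda$,
$$\|u-w_1\|^2+2\chi hL_\Delta(u)\le17\Lambda^2/\gamma^2\le r^2.$$
Now (3) gives
$$\mathcal L_T\le\frac{\chi\Lambda}{\gamma^2}+\frac{8\Lambda^2}{h\gamma^2}\le\frac{9\Lambda^2}{h\gamma^2}.$$
Substituting the tuned value of $h$ proves (5). $\square$

*Proof of Proposition 1.* Let $u$ be the interpolating point. By (6), each $\log F_t$ is $1/(8D)$-Lipschitz on the ball, whose diameter is $2D$. So $F_t(w)\le e^{1/4}F_t(u)\le1.3F_t(u)$ throughout the ball. Taking $w=w_1$ proves the first claim.

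Lemma 3 uses no property of the model. If $n\le T$ and $w_1,\dots,w_n$ lie in the ball, it gives
$$\|w_{n+1}-w_1\|\le h\sum_{t\le n}\|\mu_t\|\le h\sum_{t\le n}\|g_t\|\le\frac h{8D}\sum_{t\le n}F_t(w_t)\le\frac{1.3\eta}{8D}\le D .$$
By induction all iterates remain in the ball, which proves the second claim. $\square$

### D.2 PROOF OF THEOREM 4

**The inputs.** Let $k=\lfloor(c_0r_0/(128\gamma))^2\rfloor$ and $n=d-1$. For suitable $c',C'$ we have $1\le k\le T/2$, $k\ge2c'\gamma^{-2}$ and $n\ge288^2k\log T$.

We use Theorem 1 of Raskutti et al. (2010) with identity covariance. If $Z\in\mathbb R^{n\times T}$ has independent $\mathcal N(0,1/n)$ entries, then
$$\|Zv\|\ge\frac14\|v\|-9\sqrt{\frac{\log T}n}\,\|v\|_1\quad\text{for all }v\in\mathbb R^T,\tag{12}$$
except with probability $K_1e^{-K_2n}$, for absolute constants $K_1,K_2>0$. All columns $Z_t$ have norm at most $2$, except with probability $Te^{-n/2}$. For large $C'$ some matrix has both properties. Fix one, and put
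$$x_t=r_0\,(1/2,\ Z_t/4),\qquad\text{so that }\|x_t\|\le r_0 .$$

**Every labeling with at most $k$ positive labels is separable.** Let $\pi$ be a probability vector and put $v_t=y_t\pi_t$. Then
$$\sum_t\pi_ty_tx_t=r_0\Big(\frac12\sum_tv_t,\ \frac{Zv}4\Big).$$
If $|\sum_tv_t|\ge1/2$, this vector has norm at least $r_0/4$. Otherwise the positive labels carry mass at least $1/4$, so $\|v\|\ge1/(4\sqrt k)$. Since $\|v\|_1=1$, (12) then gives $\|Zv\|\ge1/(32\sqrt k)$.

The convex hull of the points $y_tx_t$ is therefore at distance at least $r_0/(128\sqrt k)\ge\gamma/c_0$ from the origin. The direction of its nearest point is a separator with that margin.

**The event.** Let $E$ be the intersection of three events, each taken with failure probability $\delta/3$:

- the event of Lemma 2;
- the event $\max_t|\Phi(w_1,x_t)|\le B$;
- the event of Lemma 1 with $r=(\lambda^\circ+B)/\gamma$ and $\theta=\gamma/4$.

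This event does not depend on the labels. On $E$, each labeling above satisfies Assumption 5. By (7), the point $w_1+2rw^*$ has all margins at least $-B+r\gamma=\lambda^\circ$. Its total loss is at most $1$, so $R(T)\ge\mathcal L_T-1$.

**The labels.** Choose the labels recursively. Once $y_1,\dots,y_{t-1}$ are fixed, the law of $\hat y_t$ given $E$ is determined. Set $y_t=+1$ if fewer than $k$ positive labels have been used and $\Pr(\hat y_t\le-\lambda\mid E)\ge1/2$. Otherwise set $y_t=-1$.

If $k$ positive labels are used, then $\mathbb E[\mathcal L_T\mid E]\ge kf(-\lambda)/2$. If fewer are used, at least $T/2$ labels are negative, and each of those rounds has $\Pr(\hat y_t>-\lambda\mid E)>1/2$. In that case $\mathbb E[\mathcal L_T\mid E]\ge Tf(\lambda)/4$. $\square$

### D.3 PROOF OF THEOREM 5

All labels are $+1$, and $\mathbf e_1,\dots,\mathbf e_4$ is the standard basis. Unspecified constants depend only on $(\gamma,h,\beta_1,\beta_2,\delta,\omega)$.

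**Reduction to four dimensions.** Here $\Phi(w_t,x)=\langle u_t,x\rangle$ with $u_t=W_t^\top a/\sqrt m$. We work on the event
$$\|a\|^2\le4m,\qquad\#\{j:|a_j|\ge1/4\}\ge m/2,\qquad\|u_1\|\le B .$$
Since $\Pr(|a_j|\ge1/4)\ge0.8$, Hoeffding's inequality and Gaussian concentration bound its failure probability by $e^{-m/2}+e^{-m/6}+\delta/2\le\delta$.

On this event $\|a\|\ge\sqrt m/6$. A unit vector $v$ with linear margin $6\gamma$ thus gives NTK margin at least $\gamma$, through $w^*=av^\top/\|a\|$. The model is linear in $w$, so the infimum in the regret is zero for such data.

Let $M_t$ and $U_t$ be the moving averages of $s_tx_t$ and $s_t^2x_t\odot x_t$ with rates $\beta_1$ and $\beta_2$, divided by $A_t$ and $A'_t$ respectively. Entry $(j,k)$ of $g_t$ is $-s_ta_jx_{t,k}/\sqrt m$. The update is therefore exactly
$$u_{t+1}=u_t+hM_t\odot P(\sqrt{U_t}),\qquad P(z)=\frac1m\sum_j\frac{a_j^2}{1+\omega|a_j|z}.\tag{13}$$
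The function $P$ is decreasing, $zP(z)$ is increasing, and $|P'(z)|\le4/z$. On $[0,1]$,
$$P_0:=\frac1{32+8\omega}\le P\le4 .$$
In particular, $\|u_{t+1}-u_t\|\le4h$.

**Repeating one point.** Suppose the sequence starts with $n$ copies of $b\,\mathbf e_k$, where $0<b\le1$. Only coordinate $k$ of $u_t$ changes. By (13), the margin $q=bu_{t,k}$ increases in each round by at least
$$\frac{hb^2(1-\beta_1)P_0}{1+e^q}.$$
By convexity, $q+e^q$ increases by at least $hb^2(1-\beta_1)P_0$. For $b\in\{9\gamma,1\}$, this gives
$$b\,u_{n+1,k}\ge\log n-\mathcal O(1).\tag{14}$$

**Part (a).** Present $9\gamma\mathbf e_2$ for $\lceil T/2\rceil$ rounds, and $x=(3/4,-1/2,0,0)$ afterwards. The vector $(1,1,0,0)/\sqrt2$ has margin at least $6\gamma$ on both points.

By (14), for large $T$ the second phase starts with $\langle u_t,x\rangle\le-\log T/(20\gamma)$. This margin changes by at most $4h$ per round, and $f(q)\ge-q$. Hence at least $\log T/(160\gamma h)$ rounds each cost at least $\log T/(40\gamma)$. This proves (a).

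**Part (b): the drift.** Put $\nu=24\gamma\le1/16$ and $\tau=\nu^2/2$. The width hypothesis says that $\omega\ge256\nu$. Let
$$x^{(1)}=(1/2+\nu,\ -1/4,\ -1/4,\ -\tau),$$
and obtain $x^{(2)},x^{(3)}$ by cyclically permuting the first three coordinates. These points lie in the unit ball. The vector $(1,1,1,1)/2$ has margin at least $\nu/4=6\gamma$ on them and on $\mathbf e_4$.

Define
$$\mathbf d=\sum_{i=1}^3x^{(i)}\odot P(|x^{(i)}|)=(-\kappa,-\kappa,-\kappa,-3\tau P(\tau)),$$
where $\kappa=\frac12P(\frac14)-(\frac12+\nu)P(\frac12+\nu)$. We have
$$P(\tfrac14)-P(\tfrac12)=\frac1m\sum_j\frac{a_j^2}{1+\omega|a_j|/2}\cdot\frac{\omega|a_j|}{4+\omega|a_j|}.$$
Both factors increase with $|a_j|$. Chebyshev's sum inequality gives
$$P(\tfrac14)-P(\tfrac12)\ge P(\tfrac12)\cdot\frac12\cdot\frac\omega{16+\omega}\ge4\nu P(\tfrac12).$$
Thus $\kappa\ge\nu P(\frac12)$. Since $\tau P(\tau)\le\frac12P(\frac12)$, every $i$ satisfies
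$$\langle\mathbf d,x^{(i)}\rangle=-\kappa\nu+3\tau^2P(\tau)\le-\frac{\nu^2}4P(\tfrac12)\le-2c_2,\qquad c_2:=\frac{\nu^2P_0}8.\tag{15}$$

**Part (b): long blocks follow the drift.** Consider $N$ consecutive copies of $x=x^{(i)}$, during which $s_t\ge1-\zeta$. At step $n$ of the block, whatever the earlier history,
$$|A_tM_{t,k}-x_k|\le\zeta+2\beta_1^n,\qquad|A'_tU_{t,k}-x_k^2|\le2\zeta+\beta_2^n .$$
Also $|A_t-1|\le\beta_1^n$ and $|A'_t-1|\le\beta_2^n$.

We have $|x_k|\ge\tau$, $P\le4$ and $|P'(z)|\le4/z$. So there are $\zeta\in(0,1)$ and $n_0\ge1$, independent of $a$ and $m$, such that each step with $n>n_0$ is within $hc_2/6$ of $hx\odot P(|x|)$. Each earlier step is within $8h$ of that vector.

Fix $N\ge48n_0/c_2$. The displacement over the block is then within $hNc_2/3$ of $hNx\odot P(|x|)$.

**Part (b): the sequence.** Choose $Q>0$ with $|f'(-Q)|\ge1-\zeta$. By (14), a fixed number of initial copies of $\mathbf e_4$ makes $\tau u_{t,4}\ge B+Q+12hN$. At that time,
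$$\langle u_t,x^{(i)}\rangle\le-Q-12hN\quad\text{for }i=1,2,3.\tag{16}$$
From then on, repeat a cycle consisting of $N$ copies of $x^{(1)}$, then $N$ of $x^{(2)}$, then $N$ of $x^{(3)}$.

Suppose (16) holds at the start of a cycle. Margins move by at most $12hN$ during the cycle, so $s_t\ge1-\zeta$ throughout. The displacement over the cycle is within $hNc_2$ of $hN\mathbf d$. By (15), all three margins decrease by at least $hNc_2$, and (16) holds again.

After $n$ complete cycles, every round of the next cycle therefore costs at least $nhNc_2$. Summing over the cycles gives $R(T)\ge c_1T^2$ for $T\ge T_0$. $\square$
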